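# A product formula for density estimation under sign constraints on the derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, under the $\mathbb L^1$ loss, of a density on the line whose $j$th derivative changes sign at most $Z_j$ times for each $j\ge1$. The sequence $(Z_j)$ is non-decreasing with $j\le Z_j\le\infty$, and no derivative is assumed to be bounded. For densities dominated by an integrable power-law envelope, a single estimator, which does not use $(Z_j)$, has a risk of order at most
$$\min_{r\ge0}\left(Z_1Z_2\cdots Z_r/n^r\right)^{1/(2r+1)}.$$
The constant depends on the envelope only. When $Z_1\ge4$ and $Z_j/j$ is non-decreasing, we prove a matching minimax lower bound for every $n\ge2$, using densities on $[0,1]$ bounded by 2. Constraints of different orders therefore multiply, and together they can give a smaller risk than any one of them.

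*Key words and phrases.* Minimax rates, piecewise polynomials, shape constraints, sign changes.

## 1. Introduction

Let $X_1,\dots,X_n$ be an independent sample from an unknown density $f$ on $\mathbb R$. We want to estimate $f$ under assumptions that limit how often its derivatives change sign and say nothing about their size.

The classical assumptions of this kind are monotonicity and $s$-monotonicity, for which the rate is $n^{-s/(2s+1)}$, see [Bir89, GW09]. In regression, Mammen [Mam91] obtained the same exponent when the derivative of order $s-1$ has a bounded number of monotone pieces. Densities with monotone, convex or concave pieces are treated in [BB16, BHM22]. For mixtures of $k$ bounded $s$-monotone densities on an interval, piecewise polynomials give the risk $(k/n)^{s/(2s+1)}$, up to a factor depending on $s$, see [CDSS14, ADLS17]. These works consider one order of derivation at a time.

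Our question comes from Sart [Sar24], who estimates smooth densities with fat $s$-monotone tails. He proves that a shape constraint can imply a Besov regularity. He also observes that, for most familiar densities, each derivative has a constant sign far enough from the origin. He retains this property of the tails, and describes the centre of the distribution by a smoothness assumption.

Familiar densities have a stronger property: each derivative has only finitely many sign changes on the whole line. They thus come with a sequence $Z_1,Z_2,\dots$ that bounds the number of local extrema, of inflection points, and so on. *How much smoothness is this sequence worth?*

We show that it is worth a bound $Z_1\cdots Z_r$ on the $r$th derivative, for all $r$ at once, although $f$ may be discontinuous or unbounded. More precisely, set
$$\psi_Z(x)=\min_{r\ge0}\left(\frac{\Pi_r}{x^r}\right)^{1/(2r+1)},\qquad \Pi_r=Z_1\cdots Z_r,\quad \Pi_0=1. \tag{1}$$
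Our results are as follows.

1. Let $Z$ be non-decreasing with $Z_j\ge j$. Under an envelope condition that allows a pole and fat tails, our estimator has a risk of order at most $\psi_Z(n)$. It knows neither $Z$ nor the envelope.
2. If $Z_1\ge4$ and $Z_j/j$ is non-decreasing, no estimator does better, even for densities on $[0,1]$ bounded by 2.

The constants depend neither on $Z$ nor on $n$. When the constraints stop at order $s$ and $n$ is large, the effective number of pieces is the geometric mean of $Z_1,\dots,Z_s$, which may be much smaller than $Z_s$. When they involve all orders, the growth of $Z$ determines how close the risk is to $n^{-1/2}$.

In analysis, the idea that few sign changes force regularity goes back at least to Pólya and Wiener [PW42]. We borrow from the theory of bell-shaped functions [Hir50, KS22] the device of multiplying a derivative by a polynomial with the same signs. Our main task is to pass from each order to the next while losing only a factor $C^r$ after $r$ orders. The lower bound needs a density that saturates all these steps simultaneously.

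The estimator is defined in Section 2, the classes in Section 3, and the results are stated in Section 4. The remaining sections contain the proofs. Throughout, $n\ge2$, $d_1$ is the $\mathbb L^1$ distance, $P_g$ is the law with density $g$, and $|\cdot|$ denotes a length, a cardinality or a total variation measure. The letters $c,C,C_1,\dots$ stand for positive universal constants.

## 2. Estimation procedure

### 2.1. Candidates

We set $n'=\lfloor n/2\rfloor$ and denote by $\widehat P$ the empirical measure of $X_1,\dots,X_{n'}$. A *partition* means here a finite partition of $\mathbb R$ into intervals of the form $(a,b]\cap\mathbb R$.

A *candidate of order $r\ge1$* is a pair $(g,\mathcal P)$, where $\mathcal P$ is a partition and $g$ is a density. We require $g$ to vanish on the two unbounded intervals of $\mathcal P$, and to be the positive part of a polynomial of degree less than $r$ on each of the others. Its penalty is
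$$\operatorname{pen}_r(g,\mathcal P)=\sum_{I\in\mathcal P}\left(\sqrt{\frac{rP_g(I)}{n'}}+\frac r{n'}\right).$$
Intervals of small probability are cheap. This allows geometric meshes in the tails and near singular points at no logarithmic cost.

### 2.2. Selecting a candidate

We measure the fit of $g$ by
$$\operatorname{crit}(g)=\sup_{\mathcal Q}\Big(\sum_{I\in\mathcal Q}\Big[|\widehat P(I)-P_g(I)|-\kappa\sqrt{P_g(I)/n'}\Big]\Big)_+,$$
where $\mathcal Q$ runs over all partitions and $\kappa$ is the universal constant of Lemma 1. By right continuity, rational endpoints suffice.

Let $\hat f_r$ be the density of a candidate of order $r$ that minimizes $\operatorname{crit}+\operatorname{pen}_r$ up to $1/n$. For measurability, we minimize over the countable family of candidates with rational endpoints and, before normalization, rational coefficients.

### 2.3. Selecting the order

We choose $\hat f$ among $\hat f_1,\dots,\hat f_n$ by the minimum distance rule of [DL01, Chapter 6], applied to the remaining $n-n'$ observations. The following inequality is proved in Section 5.1.

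**Proposition 1.** *For every density $f$, every $r\le n$ and every candidate $(g,\mathcal P)$ of order $r$,*
$$\mathbb E\big[d_1(f,\hat f)\big]\le C\Big[d_1(f,g)+\operatorname{pen}_r(g,\mathcal P)+\sqrt{(\log n)/n}\Big].$$

This estimator is a theoretical device. Unlike the wavelet estimator of [Sar24], it comes with no efficient algorithm.

## 3. Classes of functions

### 3.1. Shape constraint

Derivatives are taken in the sense of distributions. We say that a distribution $g$ has *at most $z$ sign changes* in an open interval $U$ if $\omega g$ is a non-negative measure on $U$ for some non-zero real polynomial $\omega$ of degree at most $z$. For a continuous function, this is the usual notion. When $z=\infty$, there is no condition.

A *profile* is a non-decreasing sequence $Z=(Z_j)_{j\ge1}$ with $j\le Z_j\le\infty$. Both requirements are natural in view of Rolle's theorem. We set
$$\mathcal O(Z)=\big\{f\text{ density}:\ f^{(j)}\text{ has at most }Z_j\text{ sign changes in }\mathbb R\text{ for all }j\ge1\big\}.$$
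Singular points are handled by the following fact, proved in Section 5.2.

**Proposition 2.** *Let $0\le t\le j$. Suppose that $\omega f^{(j)}\ge0$ on a punctured neighbourhood of $z$, that $\omega$ vanishes at $z$ to order at least $t$, and that $f^{(j-t)}$ is an integrable function near $z$. Then $\omega f^{(j)}\ge0$ near $z$.*

Such a point therefore costs at most $2t$ additional sign changes, since $\omega$ may be multiplied by $(x-z)^{2t}$.

### 3.2. Some examples

A density that is $s$-monotone on both sides of $x_0$ satisfies $(x_0-x)^jf^{(j)}\ge0$ for $j\le s$. It lies in $\mathcal O(Z)$ with $Z_j=j$ for $j\le s$ and $Z_j=\infty$ afterwards. For the Gaussian and Cauchy densities, we may take $Z_j=j$ for all $j$.

Consider next the form $f=Pe^R/Q$ of [Sar24, (15)], where $P,Q,R$ are signomials, that is, finite linear combinations of real powers. Then $f^{(j)}=P_je^R/Q^{j+1}$, where $P_0=P$ and
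$$P_{j+1}=QP_j'-(j+1)Q'P_j+QR'P_j .$$
Each step adds to the exponents an element of a fixed finite set, so the number of terms of $P_j$ grows polynomially. By Descartes' rule of signs and Proposition 2, a density made of finitely many such pieces has a profile $Z_j=kj^\beta$.

Finally, let $f$ be the density of $\sum_{i\ge1}2^{-i}U_i$, with independent $U_i$ uniform on $[0,1]$. It satisfies $f'(x)=4f(2x)-4f(2x-1)$, and has the profile $Z_j=2^j$.

### 3.3. Envelope condition

For a non-increasing function $G:(0,\infty)\to[0,\infty)$, let $\mathcal E(G)$ be the set of densities such that $f(x)\le G(|x-x_0|)$ almost everywhere, for some $x_0$. We put
$$\Lambda_G=\Big(\int_0^\infty\sqrt{G(t)/t}\,dt\Big)^2 .$$
Since $\sqrt{tG(t)}\le\sqrt{\Lambda_G}/2$, we have $\int G\le\Lambda_G/2$. Hence $\Lambda_G\ge1$ whenever $\mathcal E(G)$ is non-empty. The number $\Lambda_G$ is finite for the envelopes of [Sar24, Section 4.2], namely
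$$G(t)=\min\big\{L^{1+1/q}t^{-1/q},\,M^{1/\theta}t^{-1/\theta}\big\},\qquad q\in(1,\infty],\ \theta\in(0,1). \tag{2}$$

## 4. Main results

### 4.1. Upper bound

For a profile $Z$ and $x>0$, the minimum in (1) is attained, because $\Pi_r\ge r!$. The function $\psi_Z$ is non-increasing and at most 1.

**Theorem 3.** *Let $Z$ be a profile, $\Lambda_G<\infty$ and $\bar f\in\mathcal O(Z)\cap\mathcal E(G)$. Whatever the density $f$ of the observations,*
$$\mathbb E\big[d_1(f,\hat f)\big]\le C\big[d_1(f,\bar f)+\psi_Z(n/\Lambda_G)\big].$$
*In particular, the risk is at most $C\sqrt{\Lambda_G}\,\psi_Z(n)$ when $f\in\mathcal O(Z)\cap\mathcal E(G)$.*

Formula (1) expresses a balance between bias and variance. Indeed, it can be rewritten as
$$\varepsilon=\min_{r\ge0}\frac{\Pi_r}{K^r},\qquad\text{where }\varepsilon=\psi_Z(x)\text{ and }K=x\varepsilon^2 . \tag{3}$$
The next result shows that the bias $\Pi_r/K^r$ can be reached at the statistical cost of $K$ parameters. Both theorems are proved in Section 6.

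**Theorem 4.** *Let $Z$ be a profile, $r\ge1$ and $Z_r\le K<\infty$. Let $E$ be a bounded open interval and $f\in\mathbb L^1(E)$. Suppose that $f^{(j)}$ has at most $Z_j$ sign changes in $E$ for $1\le j\le r$. Then there are countably many disjoint intervals $I$, covering $E$ up to a null set, and polynomials $p_I$ of degree less than $r$, such that*
$$\sum_I\int_I|f-p_I|\le\frac{Z_1\cdots Z_r}{K^r}\int_E|f|\qquad\text{and}\qquad\sum_I\sqrt{r|I|}\le C\sqrt{K|E|}.$$

### 4.2. Lower bound

We write $\mathcal R(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E[d_1(f,\tilde f)]$ for the minimax risk. The following is proved in Section 7.

**Theorem 5.** *Suppose that $Z_1\ge4$ and that $Z_j/j$ is non-decreasing. Then*
$$\mathcal R\big(\{f\in\mathcal O(Z):\ f\le2\cdot\mathbf 1_{[0,1]}\}\big)\ge c\,\psi_Z(n).$$

These densities satisfy the envelope condition (2) as soon as $L,M\ge2$. We deduce:

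**Corollary 6.** *Let $Z$ be as in Theorem 5, and let $G$ be given by (2) with $L,M\ge2$. For all $n\ge2$,*
$$c\,\psi_Z(n)\le\mathcal R\big(\mathcal O(Z)\cap\mathcal E(G)\big)\le C\sqrt{\Lambda_G}\,\psi_Z(n).$$

We do not know whether the lower bound holds for every profile, and we do not claim that the dependence on $G$ is optimal.

### 4.3. Some rates

We illustrate Corollary 6 for a fixed envelope.

*Finitely many constraints.* If $Z_s<\infty=Z_{s+1}$, the minimax risk is of order
$$(Z_1\cdots Z_s)^{1/(2s+1)}\,n^{-s/(2s+1)}$$
for large $n$.

*Two constraints can beat each of them.* Take $Z_1=4$ and $Z_2=k\in[8,n]$, with no further constraint. The risk is of order $\min\{n^{-1/3},k^{1/5}n^{-2/5}\}$. Under the first constraint alone, it is of order $n^{-1/3}$. Under the second alone, it is at least of order $(k/n)^{2/5}$, as the profile $(k/2,k,\infty,\dots)$ shows. For $k=n^{1/6}$, neither constraint gives better than $n^{-1/3}$, while together they give $n^{-11/30}$.

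*Polynomial growth.* If $Z_j=kj^\beta$ with $\beta\ge1$ and $4\le k\le n$, the risk is of order
$$\sqrt{k/n}\;\log^{\beta/2}(en/k),$$
with constants depending on $\beta$. This follows from $(r!)^{2/(2r+1)}\asymp r+1$.

*Exponential growth.* If $Z_j=a^j$ with $a\ge4$, then $\log(n\psi_Z^2(n))$ is the minimum over odd $u\ge1$ of $(u-1/u)(\log a)/4+(\log n)/u$. The risk is therefore of order
$$n^{-1/2}\exp\Big(\tfrac12\sqrt{\log a\,\log n}\Big),$$
with constants depending on $a$. Optimizing the single-order bound $(Z_r/n)^{r/(2r+1)}$ would give $1/\sqrt2$ in place of $1/2$ in the exponential.

## 5. Proofs of Sections 2 and 3

### 5.1. Proof of Proposition 1

We begin with a deviation bound that is uniform over partitions. Weighting trees by their code length is standard in model selection [BBM99]. Sums of square roots of masses also appear, with a logarithmic factor, in [HJOR20].

**Lemma 1.** *There is a universal $\kappa$ with the following property. Let $P_N$ be the empirical measure of $N$ independent observations from a law $P$ with a density. There is a random variable $W\ge0$ with $\mathbb E[W]\le4$ such that, for all partitions $\mathcal Q$,*
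$$\sum_{I\in\mathcal Q}|P_N(I)-P(I)|\le\kappa\sum_{I\in\mathcal Q}\sqrt{P(I)/N}+W/\sqrt N .$$

*Proof.* By the quantile transform, we may suppose that $P$ is uniform on $(0,1]$. Let $d=\lfloor\log_2N\rfloor$. We build a tree $T$ of dyadic intervals, with root $(0,1]$, by halving every node of depth less than $d$ that is not contained in a member of $\mathcal Q$. A leaf $Q$ is either contained in a member of $\mathcal Q$ or has length at most $2/N$. In the second case, $P_N(Q)+P(Q)\le|P_N(Q)-P(Q)|+3\sqrt{|Q|/N}$. Setting $Y_Q=\sqrt{N/|Q|}\,|P_N(Q)-P(Q)|$, we get
$$\sqrt N\sum_{I\in\mathcal Q}|P_N(I)-P(I)|\le\sum_{Q\in T}\sqrt{|Q|}\,(Y_Q+3). \tag{4}$$
Each $I$ meets at most two halved nodes of depth $\ell$. These nodes thus have total length at most $\sum_I\min\{|I|,2^{1-\ell}\}$. Since $\sum_I\sqrt{|I|}\ge1$,
$$\sum_{Q\in T}\sqrt{|Q|}\le1+\sqrt2\sum_I\sum_{\ell\ge0}2^{\ell/2}\min\{|I|,2^{1-\ell}\}\le C\sum_I\sqrt{|I|}. \tag{5}$$

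Consider a fixed set $S$ of dyadic intervals of depth $\ell\le d$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $N2^{-\ell}\ge1$, and sum over the $2^{|S|}$ possible signs of the differences $P_N(Q)-P(Q)$. This gives $\mathbb E[\exp\sum_{Q\in S}Y_Q]\le(2e)^{|S|}$. Define
$$W_\ell=\max_{T'}\Big(\sum_{Q\in T',\ |Q|=2^{-\ell}}Y_Q-3|T'|\Big)_+,$$
where $T'$ runs over the trees of depth at most $\ell$ obtained by successive halvings. One bit per node gives a prefix code for these trees, so $\sum_{T'}2^{-|T'|}\le1$. Hence $\mathbb E[W_\ell]\le\sum_{T'}(2e^{-2})^{|T'|}\le1$.

Taking for $T'$ the truncation of $T$ at depth $\ell$, we obtain
$$\sum_{Q\in T}\sqrt{|Q|}\,Y_Q\le\frac3{1-2^{-1/2}}\sum_{Q\in T}\sqrt{|Q|}+W,\qquad W=\sum_{\ell=0}^d2^{-\ell/2}W_\ell .$$
We conclude with (4) and (5). ∎

**Lemma 2.** *Any two candidates $(g,\mathcal P)$ and $(g',\mathcal P')$ of order $r$ satisfy*
$$d_1(g,g')\le C\big[\operatorname{crit}(g)+\operatorname{crit}(g')+\operatorname{pen}_r(g,\mathcal P)+\operatorname{pen}_r(g',\mathcal P')\big].$$

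*Proof.* Each non-empty $J\cap J'$, with $J\in\mathcal P$ and $J'\in\mathcal P'$, can be cut into at most $r$ intervals on which $g-g'$ keeps its sign. This defines a partition $\mathcal Q$ with $|\mathcal Q|\le r(|\mathcal P|+|\mathcal P'|)$.

Let $H$ be the measure with density $\min\{g,g'\}$, and $\delta_I=|P_g(I)-P_{g'}(I)|$. Then
$$d_1(g,g')=\sum_{I\in\mathcal Q}\delta_I\le\operatorname{crit}(g)+\operatorname{crit}(g')+\kappa\sum_{I\in\mathcal Q}\Big(2\sqrt{H(I)/n'}+\sqrt{\delta_I/n'}\Big).$$
We have $\kappa\sqrt{\delta_I/n'}\le\delta_I/2+\kappa^2/(2n')$. Moreover, each $J\cap J'$ has the same left endpoint as $J$ or as $J'$, and can be charged to that interval. By the Cauchy–Schwarz inequality,
$$\sum_{I\in\mathcal Q}\sqrt{H(I)}\le\sum_{J,J'}\sqrt{rH(J\cap J')}\le\sum_J\sqrt{rP_g(J)}+\sum_{J'}\sqrt{rP_{g'}(J')}.$$
The lemma follows. ∎

We now prove the proposition. By continuity, we may suppose that $(g,\mathcal P)$ belongs to the countable family of Section 2.2. Couple each $X_i$ with a variable of density $g$ that differs from it with probability $d_1(f,g)/2$. Lemma 1, applied to the new sample, gives
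$$\mathbb E[\operatorname{crit}(g)]\le d_1(f,g)+4/\sqrt{n'}.$$
Since $\operatorname{pen}_r\ge1/\sqrt{n'}$, Lemma 2 and the definition of $\hat f_r$ yield
$$\mathbb E\big[d_1(f,\hat f_r)\big]\le C\big[d_1(f,g)+\operatorname{pen}_r(g,\mathcal P)\big].$$
By [DL01, Theorem 6.3], $d_1(f,\hat f)\le3\min_rd_1(f,\hat f_r)+4\Delta$. Here $\Delta$ is the largest deviation between $P_f$ and the empirical measure of the second subsample over the sets $\{\hat f_r>\hat f_{r'}\}$. There are at most $n^2$ such sets, so Hoeffding's inequality gives $\mathbb E[\Delta]\le C\sqrt{(\log n)/n}$. ∎

### 5.2. Proof of Proposition 2

Let $\chi\ge0$ be a test function supported near $z$. Let $\zeta$ be a test function with values in $[0,1]$, equal to 1 near 0, and put $\zeta_\eta(x)=\zeta((x-z)/\eta)$. Then
$$\langle\omega f^{(j)},\chi\rangle\ge\langle\omega f^{(j)},\chi\zeta_\eta\rangle=(-1)^t\int f^{(j-t)}\,(\omega\chi\zeta_\eta)^{(t)}.$$
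As $\eta\to0$, the last factor remains bounded and its support shrinks to $\{z\}$. The integral therefore tends to 0. ∎

## 6. Proofs of Theorems 3 and 4

### 6.1. A local inequality

The next lemma says that $l$ sign changes cost $l$ derivatives. We write $2J$ for the open interval with the same centre as $J$ and twice its length.

**Lemma 3.** *Let $b\ge1$ and $l\ge0$ be integers, $J$ a bounded open interval, and $g$ a finite signed measure on $2J$. If $g^{(b+l)}$ has at most $l$ sign changes in $2J$, then $g^{(b)}$ is a finite measure on $J$ and*
$$|g^{(b)}|(J)\le C^{b+l}\,b!\,|J|^{-b}\,|g|(2J).$$

*Proof.* We may take $J=(-1,1)$. Put $m=b+l$. We remove from the multiplier the factors that do not vanish in $(-2,2)$ and multiply it by a power of $x+2$. We get $\omega=\prod_{i=1}^l(x-z_i)$, with $z_i\in[-2,2]$, such that $\nu=\pm\omega g^{(m)}\ge0$ on $(-2,2)$.

Let $\zeta$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $m$ copies of a fixed smooth density rescaled to $[-1/(4m),1/(4m)]$. This classical cutoff is non-negative, supported in $(-2,2)$ and equal to 1 on $[-1,1]$. It satisfies $\|\zeta^{(i)}\|_\infty\le(Cm)^i$ for $i\le m$.

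Let $Q$ be a polynomial of degree at most $l$, and $V$ an interval of length at least 1. By Bernstein's lemma, $|Q|\le C^l\sup_V|Q|$ at all complex points within distance 1 of $V$. Cauchy's estimates and Leibniz's formula then give
$$\sup_V|(\zeta Q)^{(m)}|\le(Cm)^m\sup_V|Q|. \tag{6}$$

Take $\varphi\in C_c^\infty(J)$ with $|\varphi|\le1$. Let $\Phi$ be the solution of $\Phi^{(l)}=\varphi$ that vanishes at $z_1,\dots,z_l$, counted with multiplicity. By the error formula for Hermite interpolation, $\Phi/\omega$ is smooth and $|\Phi/\omega|\le1/l!$. Using the positivity of $\nu$, and then (6),
$$\Big|\int(\zeta\Phi)^{(m)}dg\Big|=\Big|\int\zeta\,\frac\Phi\omega\,d\nu\Big|\le\frac1{l!}\int\zeta\,d\nu=\frac1{l!}\Big|\int(\zeta\omega)^{(m)}dg\Big|\le\frac{(Cm)^m}{l!}|g|(2J).$$
On $[-1,1]$, we have $(\zeta\Phi)^{(m)}=\varphi^{(b)}$. On each of $[-2,-1]$ and $[1,2]$, the function $\Phi$ is a polynomial of degree at most $l$, bounded by $4^l/l!$, so (6) applies again. Thus
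$$\Big|\int\varphi^{(b)}dg\Big|\le\frac{(Cm)^m}{l!}|g|(2J).$$
It remains to note that $m^m\le e^mm!\le(2e)^mb!\,l!$. ∎

### 6.2. Proof of Theorem 4

The more pieces we cut $E$ into, the more derivatives Lemma 3 controls. We let the number of pieces grow geometrically, and each stage starts from the derivative reached at the previous one.

**Step 1: the orders.** Set $Z_0=0$, $k_i=64^i$ and
$$r_i=\max_{0\le m\le r}\big\{m-\lfloor Z_m/k_i\rfloor\big\},\qquad i\ge0.$$
This sequence is non-decreasing and at most $r$, and $r_0=0$ because $Z_m\ge m$. For $i\ge1$, let $m_i$ attain the maximum, and put
$$l_i=\lfloor Z_{m_i}/k_i\rfloor=m_i-r_i,\qquad b_i=r_i-r_{i-1}.$$
Let $N$ be the smallest integer with $k_N\ge2K/r$, and $\rho=r_N$. Since $r\le Z_r\le K$, we have $N\ge1$, $k_N\le128K/r$ and $\rho\ge r/2$.

The definition gives $r_{i+1}\ge m_i-\lfloor l_i/64\rfloor\ge r_i+l_i/2$. Hence
$$\sum_{i=1}^N(b_i+l_i)\le3r. \tag{7}$$
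It also gives $Z_j\ge(j-r_i)k_i$ for all $i$ and all $j\le r$. We use this with the index $i-1$ when $r_{i-1}<j\le r_i$, and with the index $N$ when $j>\rho$. This yields
$$\Pi_r\ge(r-\rho)!\,k_N^{r-\rho}\prod_{i=1}^Nb_i!\,k_{i-1}^{b_i}. \tag{8}$$

**Step 2: the intervals.** The *Whitney intervals* of $U=(u,u+\lambda)$ are the intervals $(u+2^{-t}\lambda,u+2^{1-t}\lambda)$, $t\ge2$, and their mirror images about the centre of $U$. They cover $U$ up to a countable set and satisfy $\sum_J\sqrt{|J|}\le4\sqrt{|U|}$. Their doubles lie in $U$ and overlap at most six times.

We define families $\mathcal P_i$ of disjoint open intervals, starting from $\mathcal P_0=\{E\}$. If $b_i=0$, we set $\mathcal P_i=\mathcal P_{i-1}$. Otherwise, we list the real roots of the multiplier of $f^{(m_i)}$ in increasing order, with multiplicity, and cut the intervals of $\mathcal P_{i-1}$ at every $(l_i+1)$th root. There are fewer than $k_i$ cuts, and $f^{(m_i)}$ has at most $l_i$ sign changes in each resulting open piece. The family $\mathcal P_i$ consists of the Whitney intervals of all the pieces.

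Let $S_i=\sum_{J\in\mathcal P_i}\sqrt{|J|}$. Apart from the leftmost piece of each old interval, there are at most $k_i$ pieces, of total length at most $|E|$. Thus $S_i\le4(S_{i-1}+\sqrt{k_i|E|})$, and by induction
$$S_i\le8\sqrt{k_i|E|}. \tag{9}$$

**Step 3: the derivatives.** For almost every $x\in E$, let $J_i(x)$ be the interval of $\mathcal P_i$ that contains $x$. The function $w_i=\prod_{t=1}^i|J_t(\cdot)|^{b_t}$ is constant on each interval of $\mathcal P_i$. We show by induction that $f^{(r_i)}$ is a finite measure on each of these intervals, and we bound
$$T_i=\sum_{J\in\mathcal P_i}w_i(J)\,|f^{(r_i)}|(J).$$
We have $T_0=\int_E|f|$, and $T_i=T_{i-1}$ if $b_i=0$.

If $b_i\ge1$, we apply Lemma 3 to $g=f^{(r_{i-1})}$ on each $J\in\mathcal P_i$. This is possible because $g^{(b_i+l_i)}=f^{(m_i)}$ and $2J$ lies in a single piece. As $w_{i-1}$ is constant on that piece, we get $T_i\le6\,C^{b_i+l_i}\,b_i!\,T_{i-1}$. By (7), for some $C_1\ge1$,
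$$T_N\le C_1^r\Big(\prod_{i=1}^Nb_i!\Big)\int_E|f|. \tag{10}$$

**Step 4: the approximation.** Let $B=(64eC_1)^2$ and
$$h(x)=\frac1{Bk_N}\prod_{i=1}^N\big(k_i|J_i(x)|\big)^{b_i/\rho}.$$
This function is constant on each $J\in\mathcal P_N$. We cut $J$ into $\lceil|J|/h(J)\rceil$ equal intervals $I$. On each of them, Taylor's formula gives a polynomial $p_I$ of degree less than $\rho$ with $\int_I|f-p_I|\le|I|^\rho|f^{(\rho)}|(I)/\rho!$. By (10) and (8),
$$\sum_I\int_I|f-p_I|\le\frac{\prod_ik_i^{b_i}}{(Bk_N)^\rho\rho!}\,T_N\le\frac{(64C_1)^r}{B^\rho}\cdot\frac{\Pi_r}{k_N^r\,\rho!\,(r-\rho)!}\int_E|f|.$$
Now $\rho!(r-\rho)!\ge(r/(2e))^r$, $k_Nr/2\ge K$ and $B^\rho\ge(64eC_1)^r$. This proves the first inequality of the theorem.

The weights $b_i/\rho$ add up to 1, and $\int_E|J_i(x)|^{-1/2}dx=S_i$. The inequality between arithmetic and geometric means and (9) therefore give
$$\sum_I\sqrt{|I|}\le S_N+\int_Eh^{-1/2}\le S_N+\sqrt{Bk_N}\sum_{i=1}^N\frac{b_i}\rho\frac{S_i}{\sqrt{k_i}}\le8(1+\sqrt B)\sqrt{k_N|E|}.$$
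The second inequality follows from $rk_N\le128K$. ∎

### 6.3. Proof of Theorem 3

We first deal with the last term of Proposition 1. For $x=n$, (3) gives $\varepsilon\ge\min_r r!/K^r\ge e^{-K}$. Hence $n\le Ke^{2K}\le e^{3K}$, and
$$\sqrt{(\log n)/(3n)}\le\psi_Z(n)\le\psi_Z(n/\Lambda_G).$$

From now on, $\varepsilon$ and $K$ are given by (3) with $x=n/\Lambda_G$. We may suppose that $\varepsilon<1$. A minimizer $r$ in (3) is then at least 1, and comparison with $r-1$ shows that $r\le Z_r\le K\le n$.

Let $x_0$ be the centre of the envelope of $\bar f$. We apply Theorem 4 to $\bar f$ on each interval $x_0\pm(2^t,2^{t+1})$, $t\in\mathbb Z$, where $\bar f\le G(2^t)$. Gathering all the resulting intervals, we get $\sum_I\int_I|\bar f-p_I|\le\varepsilon$ and
$$V:=\sum_I\sqrt{\frac{rP_{\bar f}(I)}{n'}}\le C\sqrt{\frac Kn}\sum_{t\in\mathbb Z}\sqrt{2^tG(2^t)}\le C\sqrt{\frac{K\Lambda_G}n}=C\varepsilon.$$
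We may suppose that $\varepsilon+V<1$, since the loss never exceeds 2.

Keep the intervals with $P_{\bar f}(I)\ge r/n'$. Their number $D$ satisfies $Dr/n'\le V$, and the others have total mass at most $V$. Let $p$ be equal to $p_I$ on the kept intervals and to 0 elsewhere. Then $\int|\bar f-p_+|\le\varepsilon+V<1$. Hence $D\ge1$, and $g=p_+/\int p_+$ is a density with $d_1(\bar f,g)\le2(\varepsilon+V)$.

The endpoints of the kept intervals define a partition $\mathcal P$ with at most $3D$ members. Up to a null set, $(g,\mathcal P)$ is a candidate of order $r$. On a kept interval,
$$\sqrt{rP_g(I)/n'}\le\sqrt{rP_{\bar f}(I)/n'}+|P_g(I)-P_{\bar f}(I)|+r/n',$$
and $P_g$ vanishes on the other members of $\mathcal P$. Thus $\operatorname{pen}_r(g,\mathcal P)\le C\varepsilon$, and Proposition 1 gives the result. The last assertion follows from $\psi_Z(n/\Lambda_G)\le\sqrt{\Lambda_G}\,\psi_Z(n)$. ∎

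## 7. Proof of Theorem 5

Throughout this section, $A=2^{10}$. We need a function that can absorb any small trigonometric polynomial without acquiring too many sign changes. It is provided by the next lemma, which is proved in Section 7.1.

**Lemma 4.** *Let $Z$ be as in Theorem 5 and $\tau=A^{p_\star}$, where $p_\star\ge1$ is an integer. There are an integer $\varrho\ge0$, with $\Pi_\varrho<\infty$, and a function $F$, with $|F|\le3$, having the following property. For every real trigonometric polynomial $h$ of degree at most $\tau$ such that*
$$\|h\|_\infty\le\Pi_\varrho/(6A^{13}\tau)^\varrho,$$
*and every $j\ge1$, the derivative $(F+h)^{(j)}$ has at most $Z_j/2$ sign changes in $(0,1)$.*

Observe first that a density supported in $[0,1]$ belongs to $\mathcal O(Z)$ if, for all $j$, its $j$th derivative has at most $Z_j/2$ sign changes in $(0,1)$. Indeed, we may multiply $\omega$ by $x^j(1-x)^j$, apply Proposition 2 at 0 and 1, and use $2j\le Z_j/2$.

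Let $\varepsilon=\psi_Z(n)$ and $K=n\varepsilon^2$. If $K<6A^{14}$, then $\varepsilon\le C/\sqrt n$. The result then follows from the two-point method applied to the densities $1$ and $1+(x-1/2)/\sqrt n$ on $[0,1]$.

Otherwise, let $\tau\ge A$ be the largest power of $A$ with $6A^{13}\tau\le K$. By (3), Lemma 4 applies whenever $\|h\|_\infty\le\varepsilon$. Consider the Fejér kernel
$$\phi(x)=\Big(\frac{\sin(\tau x/2)}{\tau\sin(x/2)}\Big)^2 .$$
It has degree $\tau-1$. It satisfies $\phi(x)\le\min\{1,\pi^2/(\tau x)^2\}$ on $[-\pi,\pi]$, and $\phi\ge1/2$ on $[-1/\tau,1/\tau]$.

Let $D=\lfloor\tau/60\rfloor$, $x_v=20v/\tau$ and $\gamma\in(0,1/3]$. For $\sigma\in\{0,1\}^D$, set
$$h_\sigma(x)=\gamma\varepsilon\sum_{v=1}^D\sigma_v\big[\phi(x-x_v)-\phi(x-1+x_v)\big],\qquad f_\sigma=\Big[1+\frac1{16}\Big(F-\int_0^1F+h_\sigma\Big)\Big]\mathbf 1_{[0,1]}.$$
The $2D$ centres are at least $20/\tau$ apart, so $\|h_\sigma\|_\infty\le3\gamma\varepsilon\le\varepsilon$. Moreover, $h_\sigma$ is odd about $1/2$. Hence $f_\sigma$ is a density of $\mathcal O(Z)$, with values in $[1/2,3/2]$ on $[0,1]$.

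Within distance $1/\tau$ of $x_v$, the kernel centred at $x_v$ is at least $1/2$, and all the others add up to at most $1/4$. Denoting the Hamming distance by $\Delta$, we obtain
$$d_1(f_\sigma,f_{\sigma'})\ge c\gamma\varepsilon\,\Delta(\sigma,\sigma')/\tau.$$
When $\Delta(\sigma,\sigma')=1$, the $\chi^2$ divergence between $f_\sigma$ and $f_{\sigma'}$ is at most $C\gamma^2\varepsilon^2/\tau$. Since $\tau\ge K/(6A^{14})$, this is at most $1/n$ for a small universal $\gamma$. Assouad's lemma [Tsy09, Theorem 2.12] then bounds the minimax risk from below by $c\gamma\varepsilon D/\tau$, which is of order $\varepsilon$. ∎

### 7.1. Proof of Lemma 4

We take for $F$ a lacunary sum of waves, each of which dominates over a range of orders of derivation. With sinusoids, this is a classical construction in the theory of Denjoy–Carleman classes [Man52].

Sinusoids alone do not suffice here, because a faster wave creates many sign changes near the zeros of a slower one. A square wave crosses zero by jumping and avoids this problem, but its jumps create sign changes in all higher derivatives. We use square waves where the later growth of $Z$ pays for the jumps, and sinusoids elsewhere.

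**Step 1: the frequencies.** Let $p_j$ be the largest $p\in\{1,\dots,p_\star\}$ with $6A^p\le Z_j$, and $p_j=0$ if there is none. Let $\varrho$ be the number of indices $j$ with $p_j<p_\star$. If $\varrho=0$, we take $F=0$, since $h^{(j)}$ has at most $2\tau\le Z_j/3$ sign changes per period.

Suppose that $\varrho\ge1$ and put $R=2\varrho+2$. Call $j\in\{1,\dots,R\}$ *fast* if
$$p_t-p_j\ge t-j\qquad\text{for all }t\in\{j,\dots,R\},$$
and *slow* otherwise. The index $R$ is fast, and the other fast indices are at most $\varrho$.

We split $\{1,\dots,R\}$ into *runs* $\{u,\dots,v\}$ in which only $v$ is fast. Any minimizer of $p_t-t$ over $t\in\{u,\dots,R\}$ is fast, and hence at least $v$. Since $v$ is fast, it is itself a minimizer. Therefore $p_v-p_u\le v-u$, and
$$\sum_{\text{runs}}(p_v-p_u)\le R. \tag{11}$$

In each run, set $\tilde p_j=p_{j-1}$ if $j>u$ and $v-j$ is even, and $\tilde p_j=p_j$ otherwise. The sequence $\tilde p$ is non-decreasing, with $\tilde p_1<p_\star=\tilde p_R$. By (11), $\sum_{j\le R}(p_j-\tilde p_j)\le R$.

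Let $j_1<\dots<j_m$ be the indices $j<R$ such that $\tilde p_{j+1}>\tilde p_j$, and put $j_0=0$. Define $\tau_i=A^{\tilde p_{j_i}}$ for $1\le i\le m$, and $\tau_{m+1}=\tau$. Then $\tau_{i+1}\ge A\tau_i$. Finally, let
$$e_i=j_i\ \text{ if }j_i\text{ is fast},\qquad e_i=j_i+1\ \text{ if }j_i\text{ is slow}.$$
If $j_i$ is slow, then $v-j_i$ is even in its run, so $\tilde p_{j_i+2}=\tilde p_{j_i+1}$. Thus $e_i<j_{i+1}$ for all $i<m$.

**Step 2: the amplitudes.** Let $\delta=A^{-1/2}=1/32$, $a_1=1$ and $a_{i+1}=\delta a_i(\tau_i/\tau_{i+1})^{e_i}$. The ratio $a_{i+1}\tau_{i+1}^j/(a_i\tau_i^j)$ is at most $\delta$ when $j\le e_i$, and at least $1/\delta$ when $j>e_i$. Consequently, for $i\le m$ and $i'\le m+1$,
$$a_{i'}\tau_{i'}^j\le\delta^{|i'-i|}a_i\tau_i^j\qquad\text{when }j\in\{j_i,e_i\}. \tag{12}$$

Summation by parts gives $\prod_i(\tau_i/\tau_{i+1})^{j_i}=\prod_{j\le R}A^{\tilde p_j-p_\star}$. By (11), the product of the ratios $\tau_i/\tau_{i+1}$ over the slow $j_i$ is at least $A^{-R}$. Moreover, $m\le R\le4\varrho$, and $A^{p_j}\ge Z_j/(6A)$ for $j\le\varrho$. Hence
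$$a_{m+1}\ge A^{-3R}\prod_{j\le\varrho}\frac{A^{p_j}}\tau\ge\frac{\Pi_\varrho}{(6A^{13}\tau)^\varrho}.$$
By Bernstein's inequality, every $h$ as in the lemma thus satisfies $\|h^{(j)}\|_\infty\le a_{m+1}\tau^j$ for all $j$.

**Step 3: the function.** Let $w_i$ be the $2\pi$-periodic function with mean zero such that
$$w_i^{(j_i)}=\operatorname{sign}(\cos)\ \text{ if }j_i\text{ is fast},\qquad w_i^{(j_i)}=\cos\ \text{ if }j_i\text{ is slow}.$$
In the first case, $w_i$ is an Euler spline, and its Fourier series shows that $\|w_i^{(j)}\|_\infty\le2$ for $j\le j_i$. In the second case, this bound holds for all $j$. We set
$$F=\sum_{i=1}^mF_i,\qquad F_i(x)=a_iw_i(\tau_ix),$$
so that $|F|\le2/(1-\delta)\le3$.

**Step 4: the sign changes.** Fix $j\ge1$. Let $\tilde F$ be obtained from $F+h$ by removing the terms $F_i$ for which $j_i$ is fast and $j_i<j$. We claim that $\tilde F^{(j)}$ has at most $2A^{p_j}$ sign changes per period.

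If $j>j_m$, then $p_j=p_\star$ and $\tilde F$ is a trigonometric polynomial of degree at most $\tau$, so the claim holds. Otherwise, $j_{i-1}<j\le j_i$ for some $i$, and $\tau_i=A^{\tilde p_j}\le A^{p_j}$. The derivatives of $\tilde F$ up to order $e_i$ are bounded functions, and (12) gives
$$\big|\tilde F^{(t)}-F_i^{(t)}\big|\le\frac{4\delta}{1-\delta}\,a_i\tau_i^t\le\frac14a_i\tau_i^t\qquad\text{for }t\in\{j_i,e_i\}.$$
If $j_i$ is fast, $\tilde F^{(j_i)}$ has the sign of $\cos(\tau_ix)$ almost everywhere. If $j_i$ is slow, it can vanish only on the $2\tau_i$ arcs where $|\cos(\tau_ix)|\le1/2$, and it is strictly monotone on each of them. In both cases, the circle is divided into at most $2\tau_i$ arcs on which $\tilde F^{(j_i)}$ has a strict constant sign. By Rolle's theorem on the circle, each lower derivative of $\tilde F$ has at most $2\tau_i$ zeros. The claim is proved.

For a removed term $F_i$, the derivative $F_i^{(j_i)}$ is bounded, and $F_i^{(j)}$ vanishes off the zeros of $\cos(\tau_ix)$. At most $\tau_i\le A^{p_{j_i}}$ of these zeros lie in $(0,1)$. By Proposition 2, the number of sign changes of $(F+h)^{(j)}$ in $(0,1)$ is therefore at most
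$$2A^{p_j}+2\sum_{t\text{ fast},\ t<\min\{j,R\}}(j-t)A^{p_t}. \tag{13}$$
It remains to check that this is at most $Z_j/2$.

- If $j\le R$ and $p_j=0$, no fast index precedes $j$, and (13) equals $2\le Z_j/2$.
- If $j\le R$ and $p_j\ge1$, then $p_t\le p_j-(j-t)$ for each fast $t<j$. Hence (13) is at most $3A^{p_j}\le Z_j/2$.
- If $j>R$, the first term is $2\tau\le Z_j/3$. Each fast $t<R$ satisfies $t\le\varrho$ and $A^{p_t}\le\tau A^{t-R}$. Since $Z_j/j$ is non-decreasing, the second term is at most
$$4j\tau A^{-\varrho-2}\le\frac{j\tau}{\varrho+1}\le\frac{jZ_{\varrho+1}}{6(\varrho+1)}\le\frac{Z_j}6 .$$

This completes the proof. ∎
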